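# A Short Convergence Proof for Riemannian Bilevel Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Jones, Syed, Chang and Han proved an $O(1/T)$ stationarity rate for R-HJFBiO, a single-loop method for bilevel problems on manifolds with a Polyak–Łojasiewicz lower level. We give a short elementary proof of their theorem, for its entire range of stepsizes and with its stated constants. The proof differentiates neither a lower-level solution nor the lower-level value function. Two Taylor expansions replace the Morse–Bott theory and the smoothness analysis of the hyper-objective, and Jensen's inequality replaces the projected-gradient analysis of the auxiliary vector. The argument also dispenses with the parametric Morse–Bott and lifting hypotheses, with curvature bounds, and with convexity of the regularizer. With a smaller upper-level stepsize, it removes the spectral margin assumption whenever the clip floor is strictly below the Polyak–Łojasiewicz constant.

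## 1 Introduction

In a bilevel problem, one objective is evaluated at a minimizer of another. We consider the version posed on Riemannian manifolds $\mathcal M_x$ and $\mathcal M_y$:

$$\min_x\ \Phi(x):=F(x)+\phi(x),\qquad F(x):=f(x,y^\star(x)),\qquad y^\star(x)\in\arg\min_y g(x,y).\tag{1}$$

If $g(x,\cdot)$ satisfies only a Polyak–Łojasiewicz (PL) inequality, its minimizers need not be isolated, and its Hessian may be singular or indefinite. Li et al. [12] designed the algorithm R-HJFBiO for this setting. Their main theorem [12, Theorem 13, stated in full as Theorem 35] bounds the averaged squared gradient mapping by $O(1/T)$.

Their proof begins with the geometry of the solution sets. It treats these sets as manifolds, constructs differentiable selections, lifts geodesics by solving a differential equation, and deduces that $F$ and $\min_y g(\cdot,y)$ have Lipschitz gradients. We show that the convergence theorem does not need this geometry. Appendix A discusses related work and credits the ideas we borrow.

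**Contributions.** **(i)** We obtain the hypergradient formula and the descent inequality for $F$ in one computation, by comparing a minimizer at $x$ with a nearby minimizer at $x'$ (Proposition 7). **(ii)** We bound the total motion of the lower-level iterate by adding two elementary inequalities. We control the auxiliary vector by observing that its update is a coordinatewise convex combination. **(iii)** These estimates prove convergence under three stepsize conditions (Theorem 8). The theorem of [12], which imposes nine, follows by substitution (Corollary 9). **(iv)** A short variation gives convergence without any assumption on the spectrum along the iterates (Corollary 10).

## 2 Preliminary

**Notation.** As in [12], $\mathcal G$ denotes the Riemannian gradient. We set $d_y:=\dim\mathcal M_y$ and abbreviate

$$a:=\mathcal G_xf,\qquad b:=\mathcal G_yf,\qquad q:=\mathcal G_yg,\qquad H:=\mathrm{Hess}_y\,g,\qquad J:=\mathcal G^2_{xy}g=D_y\mathcal G_xg .$$

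Thus the derivative of $q$ in a direction $(\xi,\eta)$ is $J^*\xi+H\eta$. The Frobenius norm is $\|\cdot\|_F$, and $\dagger$ is the Moore–Penrose pseudoinverse.

**Geometric setup.** We compare vectors or operators at $(x,y)$ and $(x',y')$ after parallel transport along the geodesics from $x$ to $x'$ and from $y$ to $y'$. Transport is an isometry, and we usually omit it from the notation. A field $Q$ is *$L$-Lipschitz* if

$$\|Q(x,y)-Q(x',y')\|\le L\big(d(x,x')+d(y,y')\big).$$

By passing through $(x',y)$, this is equivalent to being $L$-Lipschitz in each variable, which is the form used in [12].

**Assumption 1 (Domain).** *The open sets $\mathcal U_x\subseteq\mathcal M_x$ and $\mathcal U_y\subseteq\mathcal M_y$ are geodesically convex and totally normal. They contain the iterates and the geodesic segments of all updates and finite-difference probes.*

All points below lie in these sets.

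**Assumption 2 (Regularity).** *The functions $f,g$ are smooth, with $\|b\|\le C_{fy}$ and $\|J\|\le C_{gxy}$. The fields $a,b$ are $L_f$-Lipschitz. The fields $q,J,H$ are Lipschitz with constants $L_g,L_{gxy},L_{gyy}$, respectively.*

Since $H$ and $J^*$ are derivatives of $q$, we have $\|H\|\le L_g$ and $\|J\|\le C:=\min\{C_{gxy},L_g\}$.

**Assumption 3 (PL condition and growth).** *Each set $\mathcal M^\star(x):=\arg\min_{\mathcal U_y}g(x,\cdot)$ is nonempty. For some $0<\mu\le L_g$, the gap $\Delta(x,y):=g(x,y)-\min_{\mathcal U_y} g(x,\cdot)$ satisfies*

$$\frac\mu2\,d\big(y,\mathcal M^\star(x)\big)^2\le\Delta(x,y)\le\frac1{2\mu}\|q(x,y)\|^2 .$$

The right inequality is the PL condition. The left one is part of hypothesis (P3) of [12], which keeps the gradient flow of $g(x,\cdot)$ in the domain. Indeed, PL gives $\frac{d}{dt}\sqrt{2\Delta/\mu}\le-\|q\|$ along that flow, so the flow has length at most $\sqrt{2\Delta(x,y)/\mu}$. Together, the two inequalities give the error bound

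$$d\big(y,\mathcal M^\star(x)\big)\le\|q(x,y)\|/\mu .\tag{2}$$

We write $\kappa:=L_g/\mu\ge1$.

**Assumption 4 (Compatibility).** *On $\mathcal M^\star(x)$, the function $f(x,\cdot)$ is constant and $b\in\operatorname{range}H$.*

Assumption 5 of [12] takes $\mathcal M^\star(x)$ connected and imposes these two conditions as equivalent formulations. Remark 14 proves the equivalence directly, so no manifold structure enters through this assumption.

**Assumption 5 (Regularizer).** *The function $\phi$ takes values in $(-\infty,\infty]$, the minima in step 2 of Algorithm 1 below are attained, and $\Phi_\star:=\inf_{\mathcal U_x}\Phi$ is finite.*

The algorithm uses a clip floor $\mu_c\in(0,\mu]$. A self-adjoint operator *has margin $\rho$* if each of its eigenvalues $\sigma$ satisfies $\big||\sigma|-\mu_c\big|\ge\rho$.

**Assumption 6 (Spectral margin).** *For some $\rho\in(0,\mu_c]$, the Hessian $H(x_t,y_t)$ has margin $\rho$ at every iterate.*

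Each of Assumptions 1–6 is contained in the hypotheses of [12, Theorem 35]. Appendix B lists the correspondence.

## 3 Methods and Convergence Guarantees

The following proposition contains everything we need about the hyper-objective.

**Proposition 7 (Hypergradient with quadratic remainder).** *Let Assumptions 1–4 hold, and let $z\in\mathcal M^\star(x)$. The spectrum of $H(x,z)$ lies in $\{0\}\cup[\mu,L_g]$. The function $F$ is differentiable at $x$, with $\mathcal GF(x)=(a-JH^\dagger b)(x,z)$. For every $x'\in\mathcal U_x$,*

$$\big|F(x')-F(x)-\langle\mathcal GF(x),\mathrm{Exp}_x^{-1}x'\rangle\big|\le\kappa K_0\,d(x,x')^2,\tag{3}$$

*where*

$$K_0:=L_f+\frac{C_{fy}L_{gxy}}{\mu}+C\Big(\frac{L_f}{\mu}+\frac{C_{fy}L_{gyy}}{\mu^2}\Big).$$

**The clipped system.** We now recall the method of [12]. For a self-adjoint operator $B$, the clip $\mathcal S[B]$ replaces each eigenvalue $\sigma$ by $\min\{|\sigma|,L_g\}$ if $|\sigma|\ge\mu_c$, and by $0$ otherwise. Hence $\mathcal S[B]^\dagger=\psi(B)$, where

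$$\psi(\sigma):=\begin{cases}1/\min\{|\sigma|,L_g\},&|\sigma|\ge\mu_c,\\ 0,&|\sigma|<\mu_c.\end{cases}$$

The auxiliary vector tracks the field $v^\star:=\psi(H)b$, whose norm is at most $C_{fy}/\mu_c$. By Proposition 7, $v^\star=H^\dagger b$ at lower-level minimizers.

**Finite differences.** Fix $\delta>0$. For $v\in T_{y_t}\mathcal M_y$, put $y^\pm:=\mathrm{Exp}_{y_t}(\pm\delta v)$ and

$$\widetilde J_t(v):=\frac{\mathcal G_xg(x_t,y^+)-\mathcal G_xg(x_t,y^-)}{2\delta},\qquad \widetilde H_t(v):=\frac{q(x_t,y^+)-q(x_t,y^-)}{2\delta},$$

with both values of $q$ transported to $y_t$. Apply $\widetilde H_t$ to an orthonormal basis, extend linearly, and let $\widehat H_t$ be the symmetric part of the result. One may instead take $\widehat H_t=H(x_t,y_t)$.

**Algorithm 1 (R-HJFBiO [12]).** Choose stepsizes $\lambda,\gamma,\tau>0$, a radius $r_v\ge C_{fy}/\mu_c$, and a starting point $(x_1,y_1,v_1)$ with $\|v_1\|\le r_v$. For $t=1,\dots,T$:

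1. Set $y_{t+1}=\mathrm{Exp}_{y_t}(-\lambda q(x_t,y_t))$.
2. Set $w_t=a(x_t,y_t)-\widetilde J_t(v_t)$ and $x_{t+1}=\mathrm{Exp}_{x_t}\xi_t$, where $\xi_t$ minimizes $\langle w_t,\xi\rangle+\|\xi\|^2/(2\gamma)+\phi(\mathrm{Exp}_{x_t}\xi)$ over $\mathrm{Exp}_{x_t}^{-1}(\mathcal U_x)$.
3. Let $S_t=\mathcal S[\widehat H_t]$, and let $P_t$ be the orthogonal projector onto its range. Project $P_t\big(v_t-\tau(S_tv_t-b(x_t,y_t))\big)$ onto the centered ball of radius $r_v$. Transport the result to $y_{t+1}$ to obtain $v_{t+1}$.

### 3.1 Theoretical guarantees

Stationarity is measured by the gradient mapping $\mathcal G_t:=-\xi_t/\gamma$, which equals $w_t$ when $\phi\equiv0$. Write $\Delta_t:=\Delta(x_t,y_t)$, $v_t^\star:=v^\star(x_t,y_t)$ and $e_t:=\|v_t-v_t^\star\|$. Define

$$\theta:=\mu_c\tau,\qquad \beta:=\frac{\sqrt{d_y}\,L_{gyy}C_{fy}}{\mu_c\rho},\qquad L_\star:=\frac{L_f}{\mu_c}+\beta,$$

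$$K:=L_f+r_vL_{gxy}+CL_\star,\qquad \Lambda:=\frac K{\lambda\mu}+\frac{2CL_\star}{\theta}.$$

Note that $K_0\le K$, because $\rho\le\mu_c\le\mu$ and $r_v\ge C_{fy}/\mu$.

**Theorem 8.** *Let Assumptions 1–6 hold, and let*

$$\lambda\le\frac1{2L_g},\qquad\tau\le\frac1{L_g},\qquad\gamma\le\frac1{12\kappa\Lambda}.$$

*Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\|\mathcal G_t\|^2\le\frac1T\Big[\frac{8(\Phi(x_1)-\Phi_\star)}{\gamma}+64\lambda\Lambda^2\Delta_1+\frac{96C^2e_1^2}{\theta}\Big]+\Big[12L_{gxy}^2r_v^4+\frac{48C^2\beta^2}{\theta}\Big]\delta^2.\tag{4}$$

*If $\phi\equiv0$, then $\frac1T\sum_{t=1}^T\|\mathcal GF(x_t)\|^2$ is at most three times the right side.*

The statement in [12] uses further constants. These are a curvature factor $\zeta\ge1$, a transport constant $C_0\ge0$, a diameter bound $D_y$, and $c_\rho=\mu_c/(\rho-\rho_{\rm op})$, where $\rho_{\rm op}\in[0,\rho)$ bounds the error of $\widehat H_t$. In terms of these, put

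$$\bar\beta:=\frac{c_\rho\sqrt{d_y}\,L_{gyy}C_{fy}}{\mu_c^2},\qquad \bar L^2:=\frac{L_f^2}{\mu_c^2}+\bar\beta^2+\frac{C_0^2C_{fy}^2D_y^2}{4\mu_c^2},\qquad A:=L_f^2+r_v^2L_{gxy}^2+8C_{gxy}^2\bar L^2 .$$

**Corollary 9 (Theorems 13 and 35 of [12]).** *Let Assumptions 1–6 hold, and let*

$$\tau\le\frac1{6L_g},\qquad\lambda\le\min\Big\{\frac1{2\zeta L_g},\frac{3\mu_c\tau}{200\bar L^2}\Big\},\qquad\gamma\le\min\Big\{\frac{\lambda\mu^2}{16\zeta L_g^2},\frac{\mu_c\tau}{60C_{gxy}^2},\frac{\mu^2\lambda}{30A}\Big\}.\tag{5}$$

*Then*

$$\frac1T\sum_{t=1}^T\|\mathcal G_t\|^2\le\frac{8\big(\Phi(x_1)+\Delta_1+e_1^2-\Phi_\star\big)}{\gamma T}+20L_{gxy}^2r_v^4\delta^2+\frac{4\bar\beta^2\delta^2}{\gamma}.\tag{6}$$

*If $\delta^2\le1/\big(T\max\{L_{gxy}^2r_v^4,\bar\beta^2/\gamma\}\big)$, the last two terms total at most $24/T$. The average is then at most $\varepsilon$ after $O(\varepsilon^{-1})$ iterations.*

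Inequality (6) is exactly inequality (47) of [12]. The stepsize condition (46) of that paper consists of (5) and three more caps on $\gamma$, which we do not need.

**Corollary 10 (No spectral margin).** *Let Assumptions 1–5 hold, let $\mu_c<\mu$, and set $\rho:=\min\{\mu_c,\mu-\mu_c\}$. Then Theorem 8 holds without Assumption 6, provided $\Lambda$ is replaced throughout by*

$$\Lambda':=\frac{K+10CL_\star/\theta}{\lambda\mu}.$$

**Relation to [12] and proof techniques.** The main change is in Proposition 7. Suppose $x$ moves by $\xi$. By (2), some new minimizer lies at a displacement $\eta=O(\|\xi\|)$ from the old one. Since $q$ vanishes at both points, $H\eta=-J^*\xi+O(\|\xi\|^2)$. This does not determine $\eta$ when $H$ is singular. However, to first order $f$ depends on $\eta$ only through $\langle b,\eta\rangle$, and compatibility gives $b=Hp$ for some $p$. Knowing $H\eta$ is therefore enough, and no solution map has to be constructed.

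The remaining estimates show that the hypergradient error, in $\ell^2$ norm over the whole run, is at most a constant times the motion of $x$, plus initial and finite-difference errors. For small $\gamma$, the decrease of $\Phi$ absorbs this error. Appendices C.1–C.3 contain the complete proof of Theorem 8 and Corollary 9.

## 4 Conclusion

The convergence theorem for R-HJFBiO follows from an error bound, Taylor's formula and the spectral theorem. This route recovers the stated bound of [12] under fewer hypotheses, and it shows that the spectral margin can be exchanged for a smaller stepsize when $\mu_c<\mu$.

**Limitations.** Like [12], we assume compatibility, the inequality $\mu_c\le\mu$, and that the iterates stay in the given domains. We treat the deterministic method with exponential maps. The stochastic and retraction variants are separate results of [12] and are not reproved here.

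## A Related Work

**Bilevel optimization on manifolds.** The analyses in [5, 10] require a geodesically strongly convex lower level. To our knowledge, [12] contains the only earlier proof of Corollary 9. It builds on Huang's Euclidean analysis [6], in which the Hessian at the minimizer is nonsingular. From [12] we take the algorithm, the tracking target $v^\star$, the finite-difference estimates, the decomposition of the hypergradient error, and the use of the Frobenius norm to control the clip. The eigenbasis computation in Lemma 12 is the classical one for Lipschitz functions of operators; see [8]. We point out that here it needs a margin for only one of the two operators.

**Hyper-objectives beyond strong convexity.** Kwon et al. [9] and Chen et al. [3] establish differentiability and smoothness through penalized problems, assuming an error bound or PL condition uniformly for $g+\sigma f$ with small $\sigma\ge0$. Masiha et al. [13] derive the pseudoinverse formula from charts of the solution manifold when the optimistic minimizer is unique. Closer in method to Proposition 7, Chen, Li and So [2] derive weak convexity or concavity of hyper-objectives from an error bound and second-order regularity, for convex solution sets.

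Several ingredients of our proof are standard. The passage from PL to (2) is in [7], and the use of (2) to find nearby minimizers is in [15]. The eigenvalue bound in Proposition 7 is an elementary part of the theory in [14]. Eliminating a displacement by means of a multiplier is classical in sensitivity analysis, as is comparing two objectives through the Lipschitz constant of their difference [1]. Multipliers for the constraint $q=0$ appear under the PL condition in [17].

**Single-loop analyses.** Small-gain arguments for bilevel algorithms appear in [4, 11], and tracking errors are bounded by upper-level motion in [16]. For strongly convex Euclidean lower levels, Zhou et al. [18] track the solution of the current linear system and postpone squaring the errors. Our last step belongs to this family of arguments. Lemmas 11 and 13 supply the estimates it needs for nonisolated minimizers and changing spectral projectors.

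## B Comparison to Existing Works

Our hypotheses correspond to those of [12] as follows.

| Here | In [12] |
|---|---|
| Assumption 1 | Assumption 1(a) and the geometric setup of Section 2 |
| Assumption 2 | Assumptions 6–7, stated in full as 20–21 |
| Assumption 3 | Assumption 2 and (P3) |
| Assumption 4 | Assumption 5 |
| Assumption 5 | Assumption 8 and the attainment condition after it |
| Assumption 6 | Assumption 27, with its normalization $\rho\le\mu_c$ |

We do not use the parametric Morse–Bott condition (P1), the lifting condition (P2), the curvature and diameter bounds, or convexity of $\phi$. The next table compares the proofs.

| Task | In [12] | Here |
|---|---|---|
| Hessian at a minimizer | Morse–Bott theorem of [14] | PL along an eigenvector |
| Gradient and descent inequality for $F$ | Tangent spaces of the solution graph, selections, horizontal lifts, Wedin's identity, Lipschitz continuity of $\mathcal GF$ | Two Taylor expansions |
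| Lower-level iterate | Smoothness of the value function, then a contraction under coupled stepsizes | Two inequalities, summed |
| Stability of the clip | Weyl's inequality, a pseudoinverse bound and a projector bound | One pseudoinverse bound |
| Auxiliary update | Variational inequality, restricted strong convexity, projected comparator | Jensen's inequality |
| Conclusion | Lyapunov function, nine stepsize caps | One $\ell^2$ estimate, three caps |

## C Proofs

We write as though nearest points in $\mathcal M^\star(x)$ exist. If a distance is not attained, use points that approach the infimum and pass to the limit in the resulting inequality.

### C.1 Proof of Proposition 7

Evaluate $a,b,H,J$ at $(x,z)$. Since $z$ is an interior minimizer, $q(x,z)=0$ and $H\succeq0$. Move a distance $h$ from $z$ along an eigenvector of $H$ with eigenvalue $\sigma$. There, $\Delta=\sigma h^2/2+o(h^2)$ and $\|q\|^2=\sigma^2h^2+o(h^2)$, so PL gives $\sigma^2\ge\mu\sigma$. As $\|H\|\le L_g$, this proves the claim about the spectrum. By Assumption 4, $p:=H^\dagger b$ satisfies

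$$Hp=b,\qquad\|p\|\le C_{fy}/\mu .$$

Let $\xi:=\mathrm{Exp}_x^{-1}x'$. Since $\|J\|\le C$, we have $\|q(x',z)\|\le C\|\xi\|$. By (2), there is $z'=\mathrm{Exp}_z\eta\in\mathcal M^\star(x')$ with $\|\eta\|\le(C/\mu)\|\xi\|$. Put $D:=\|\xi\|+\|\eta\|\le2\kappa\|\xi\|$.

Expand $f$ and $q$ to first order along $h\mapsto(\mathrm{Exp}_x(h\xi),\mathrm{Exp}_z(h\eta))$, $0\le h\le1$. As $q$ vanishes at both ends, Assumption 2 gives

$$\begin{aligned}\big|f(x',z')-f(x,z)-\langle a,\xi\rangle-\langle b,\eta\rangle\big|&\le\tfrac12L_fD^2,\\ \|J^*\xi+H\eta\|&\le\tfrac12\big(L_{gxy}\|\xi\|+L_{gyy}\|\eta\|\big)D.\end{aligned}\tag{7}$$

The two values of $f$ are $F(x')$ and $F(x)$. Also, $\langle b,\eta\rangle=\langle p,J^*\xi+H\eta\rangle-\langle Jp,\xi\rangle$. Therefore

$$\big|F(x')-F(x)-\langle a-Jp,\xi\rangle\big|\le\frac D2\Big[L_fD+\frac{C_{fy}}\mu\big(L_{gxy}\|\xi\|+L_{gyy}\|\eta\|\big)\Big]\le\kappa K_0\|\xi\|^2 .$$

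The vector $a-Jp$ does not depend on $x'$. Hence $F$ is differentiable at $x$ with this gradient, and (3) holds. ∎

### C.2 Supporting lemmas

Throughout this subsection, Assumptions 1–6 hold, $\lambda\le1/(2L_g)$ and $\tau\le1/L_g$. For a real sequence $c$, write $|c|_T:=(\sum_{t=1}^Tc_t^2)^{1/2}$. Let $z_t\in\mathcal M^\star(x_t)$ be nearest to $y_t$, and set

$$s_t:=\|\xi_t\|,\qquad u_t:=\|q(x_t,y_t)\|,\qquad m_t:=s_t+\lambda u_t,\qquad \ell_t:=d(y_t,z_t).$$

Thus $m_t$ is the combined length of the $x$-step and the $y$-step. By (2),

$$\ell_t\le u_t/\mu\le m_t/(\lambda\mu).\tag{8}$$

The quotients $\widetilde J_t(v)$ and $\widetilde H_t(v)$ are the averages of $Jv$ and $Hv$ over the points $(x_t,\mathrm{Exp}_{y_t}(hv))$, $|h|\le\delta$. The mean of $|h|$ is $\delta/2$, we have $\|v_t\|\le r_v$, and symmetrization does not increase the Frobenius norm. Hence

$$\|\widetilde J_t(v_t)-J(x_t,y_t)v_t\|\le\tfrac12L_{gxy}r_v^2\delta,\qquad\|\widehat H_t-H(x_t,y_t)\|_F\le\tfrac12\sqrt{d_y}\,L_{gyy}\delta.\tag{9}$$

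**Lemma 11 (Total motion).** $\ |m|_T\le\frac73\kappa|s|_T+\sqrt{4\lambda\Delta_1/3}$.

*Proof.* Since $q$ is $L_g$-Lipschitz and $\lambda L_g\le\frac12$, the gradient step in $y$ gives

$$\Delta(x_t,y_{t+1})\le\Delta_t-\lambda u_t^2+\tfrac12L_g\lambda^2u_t^2\le\Delta_t-\tfrac34\lambda u_t^2 .$$

The function $g(x_{t+1},\cdot)-g(x_t,\cdot)$ has gradient of norm at most $L_gs_t$. Comparing its values at $y_{t+1}$ and $z_{t+1}$, and then using (8), gives

$$\Delta_{t+1}\le g(x_t,y_{t+1})-g(x_t,z_{t+1})+L_gs_t\ell_{t+1}\le\Delta(x_t,y_{t+1})+\kappa s_tu_{t+1}.$$

Add the first inequality over $t\le T$ and the second over $t<T$. Since $\Delta\ge0$, Cauchy–Schwarz yields

$$\tfrac34\lambda|u|_T^2\le\Delta_1+\kappa|s|_T|u|_T.$$

Solving this quadratic inequality gives $\lambda|u|_T\le\frac43\kappa|s|_T+\sqrt{4\lambda\Delta_1/3}$. Finally, $|m|_T\le|s|_T+\lambda|u|_T$ and $\kappa\ge1$. ∎

**Lemma 12 (Stability of the clipped solution).** *Let $B,B'$ be self-adjoint, and let $B$ have margin $\rho\in(0,\mu_c]$. For all vectors $c,c'$,*

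$$\|\psi(B)c-\psi(B')c'\|\le\frac{\|c\|\,\|B-B'\|_F}{\mu_c\rho}+\frac{\|c-c'\|}{\mu_c}.$$

*In particular, for every $(x,y)$,*

$$\|v_t^\star-v^\star(x,y)\|\le L_\star\big(d(x_t,x)+d(y_t,y)\big).\tag{10}$$

*Proof.* Any eigenvalues $\sigma$ of $B$ and $\sigma'$ of $B'$ satisfy $|\psi(\sigma)-\psi(\sigma')|\le|\sigma-\sigma'|/(\mu_c\rho)$. Indeed, if both magnitudes are below $\mu_c$, the left side is zero. If neither is, it is at most $|\sigma-\sigma'|/\mu_c^2$. If exactly one is, it is at most $1/\mu_c$, while $|\sigma-\sigma'|\ge\rho$.

With orthonormal eigenbases $(n_i)$ of $B$ and $(n'_j)$ of $B'$, it follows that

$$\|\psi(B)-\psi(B')\|_F^2=\sum_{i,j}\big(\psi(\sigma_i)-\psi(\sigma'_j)\big)^2\langle n_i,n'_j\rangle^2\le\frac{\|B-B'\|_F^2}{(\mu_c\rho)^2}.$$

The first claim follows because $\|\psi(B')\|\le1/\mu_c$. For (10), use Assumptions 2 and 6 and $\|\cdot\|_F\le\sqrt{d_y}\|\cdot\|$. ∎

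**Lemma 13 (Auxiliary error).** $\ |e|_T\le\dfrac{2L_\star}\theta|m|_T+\sqrt{\dfrac{2e_1^2+T\beta^2\delta^2}\theta}$.

*Proof.* Put $W:=P_t-\tau S_t$ and $\hat v_t:=\psi(\widehat H_t)b(x_t,y_t)$. The operator $W$ is self-adjoint with spectrum in $[0,1-\theta]$, and $(I-W)\hat v_t=\tau P_tb(x_t,y_t)$. So the vector projected onto the ball in step 3 is

$$Wv_t+(I-W)\hat v_t .$$

In an eigenbasis of $W$, each coordinate is a convex combination of the corresponding coordinates of $v_t$ and $\hat v_t$. Convexity of the square gives

$$\|Wv_t+(I-W)\hat v_t-v_t^\star\|^2\le(1-\theta)e_t^2+\|\hat v_t-v_t^\star\|^2 .$$

The ball contains $v_t^\star$, so projecting cannot increase this distance. After transport,

$$e_{t+1}\le\sqrt{(1-\theta)e_t^2+\|\hat v_t-v_t^\star\|^2}+\|v_t^\star-v_{t+1}^\star\|.\tag{11}$$

Lemma 12 and (9) give $\|\hat v_t-v_t^\star\|\le\beta\delta/2$, and (10) bounds the last term. Thus

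$$e_{t+1}\le\sqrt{(1-\theta)e_t^2+\beta^2\delta^2/4}+L_\star m_t.\tag{12}$$

Square this using $(X+Y)^2\le X^2/(1-\theta/2)+2Y^2/\theta$. Since $\theta\le1$, we get

$$e_{t+1}^2\le(1-\theta/2)e_t^2+\beta^2\delta^2/2+2L_\star^2m_t^2/\theta .$$

Summing over $t\le T$ gives $\frac\theta2|e|_T^2\le e_1^2+T\beta^2\delta^2/2+2L_\star^2|m|_T^2/\theta$, which implies the claim. ∎

### C.3 Proof of Theorem 8 and Corollary 9

*Proof of Theorem 8.* We may assume $\Phi(x_1)<\infty$.

**Step 1: the hypergradient error.** Let $E_t:=\|w_t-\mathcal GF(x_t)\|$ and $p_t:=v^\star(x_t,z_t)$. We have $\|p_t\|\le r_v$, and (10) gives $\|v_t^\star-p_t\|\le L_\star\ell_t$. Suppressing the argument $x_t$, Proposition 7 gives

$$w_t-\mathcal GF(x_t)=\big[a(y_t)-a(z_t)\big]-\big[J(y_t)-J(z_t)\big]p_t-J(y_t)(v_t-p_t)-\big[\widetilde J_t(v_t)-J(y_t)v_t\big].$$

The first three terms have norms at most $L_f\ell_t$, $r_vL_{gxy}\ell_t$ and $C(e_t+L_\star\ell_t)$. With (9),

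$$E_t\le K\ell_t+Ce_t+\tfrac12L_{gxy}r_v^2\delta .$$

Take $\ell^2$ norms. By (8) and Lemma 13, the terms involving $m$ total $\Lambda|m|_T$. Lemma 11 then gives

$$|E|_T\le\tfrac73\kappa\Lambda|s|_T+R,\qquad R:=\Lambda\sqrt{\frac{4\lambda\Delta_1}3}+C\sqrt{\frac{2e_1^2+T\beta^2\delta^2}\theta}+\frac{\sqrt T}2L_{gxy}r_v^2\delta.\tag{13}$$

**Step 2: descent.** Comparing $\xi_t$ with $\xi=0$ in step 2 of the algorithm gives

$$\langle w_t,\xi_t\rangle+\frac{s_t^2}{2\gamma}+\phi(x_{t+1})\le\phi(x_t).$$

Combining this with (3) and $K_0\le K$,

$$\Phi(x_{t+1})-\Phi(x_t)\le-\frac{s_t^2}{2\gamma}+E_ts_t+\kappa Ks_t^2 .$$

Sum over $t\le T$. By Cauchy–Schwarz, (13) and $K\le\lambda\mu\Lambda\le\Lambda/2$,

$$\frac{|s|_T^2}{2\gamma}\le\Phi(x_1)-\Phi_\star+3\kappa\Lambda|s|_T^2+R|s|_T .$$

Now $3\kappa\Lambda\le1/(4\gamma)$ and $R|s|_T\le|s|_T^2/(8\gamma)+2\gamma R^2$. Therefore

$$\sum_{t=1}^T\|\mathcal G_t\|^2=\frac{|s|_T^2}{\gamma^2}\le\frac{8(\Phi(x_1)-\Phi_\star)}\gamma+16R^2=:N .$$

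Bounding $R^2$ by three times the sum of the squares of its three terms gives (4).

If $\phi\equiv0$, then $\|\mathcal GF(x_t)\|\le s_t/\gamma+E_t$. By (13), this sequence has $\ell^2$ norm at most $(1+\frac7{36}+\frac14)\sqrt N\le\sqrt{3N}$. ∎

*Proof of Corollary 9.* Since $c_\rho\ge\mu_c/\rho$, we have $\beta\le\bar\beta$, and so $L_\star^2\le2\bar L^2$. By Cauchy–Schwarz,

$$K\le L_f+r_vL_{gxy}+\tfrac12\sqrt8\,C_{gxy}\bar L\le\tfrac32\sqrt A .$$

Thus (5) implies the conditions on $\lambda$ and $\tau$ in Theorem 8, as well as

$$\frac{\kappa^2\gamma}\lambda\le\frac1{16},\qquad\frac{K^2\gamma}{\mu^2\lambda}\le\frac3{40},\qquad\frac{C^2\gamma}\theta\le\frac1{60},\qquad\frac{L_\star^2\lambda}\theta\le\frac3{100}.$$

The last three inequalities give

$$\sqrt{\gamma\lambda}\,\Lambda\le\sqrt{3/40}+2\sqrt{3/6000}<1/3 .$$

With the first, this gives $\gamma\kappa\Lambda\le1/12$, so Theorem 8 applies. In (4) we have $64\lambda\Lambda^2\le8/\gamma$, $96C^2/\theta\le8/\gamma$ and $48C^2\beta^2/\theta\le4\bar\beta^2/\gamma$. This proves (6). ∎

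### C.4 Proof of Corollary 10

The preceding proof used Assumption 6 only to pass from (11) to (12) and to bound $\|v_t^\star-p_t\|$. We redo these steps.

By Proposition 7, $H(x_t,z_t)$ has margin $\rho=\min\{\mu_c,\mu-\mu_c\}$. Transport $H$ and $b$ from $(x_t,z_t)$ and from $(x_{t+1},y_{t+1})$ to the single space $T_{y_t}\mathcal M_y$. Apply the first inequality of Lemma 12 there, with $B=H(x_t,z_t)$ and $c=b(x_t,z_t)$. Assumption 2, (9) and the triangle inequality give

$$\|v_t^\star-p_t\|\le L_\star\ell_t,\qquad\|\hat v_t-p_t\|\le L_\star\ell_t+\tfrac12\beta\delta,\qquad\|v_{t+1}^\star-p_t\|\le L_\star(\ell_t+m_t).$$

The first bound is the one needed in Step 1. Inserting all three into (11) yields

$$e_{t+1}\le\sqrt{(1-\theta)e_t^2+\beta^2\delta^2/4}+L_\star(m_t+4\ell_t).$$

By (8) and $\lambda\mu\le1$, we have $m_t+4\ell_t\le5m_t/(\lambda\mu)$. So (12) and Lemma 13 hold with $5L_\star/(\lambda\mu)$ in place of $L_\star$. This replaces $\Lambda$ by $\Lambda'$ in (13), and Step 2 is otherwise unchanged. ∎

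### C.5 The two forms of compatibility

**Remark 14.** *Under Assumptions 1–3, if $\mathcal M^\star(x)$ is connected, each condition in Assumption 4 implies the other.* The proofs above do not use this fact. It shows that either formulation in [12] may be taken as the hypothesis.

*Proof.* Suppose $f(x,\cdot)$ is constant on $\mathcal M^\star(x)$. Take $z\in\mathcal M^\star(x)$ and $\eta\in\ker H(x,z)$. At $y=\mathrm{Exp}_z(h\eta)$ we have $q=o(h)$, so (2) places $y$ within $o(h)$ of $\mathcal M^\star(x)$. Since $f(x,\cdot)$ is Lipschitz, $f(x,y)-f(x,z)=o(h)$. Hence $\langle b,\eta\rangle=0$, and $b\in(\ker H)^\perp=\operatorname{range}H$.

Conversely, suppose the range condition holds. The spectral bound in Proposition 7 and the expansions (7) do not use constancy. With $\xi=0$ and $b=Hp$, they give

$$|f(x,z')-f(x,z)|\le c\,d(z,z')^2\qquad\text{for }z,z'\in\mathcal M^\star(x),$$

where $c=\frac12(L_f+C_{fy}L_{gyy}/\mu)$.

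Let $h:=d(z,z')\le\mu/L_{gyy}$, and let $y$ be the midpoint of $z$ and $z'$. Expanding $q$ from $y$ toward both endpoints and adding gives $\|q(x,y)\|\le L_{gyy}h^2/8$. By (2), $d(y,\mathcal M^\star(x))\le h/8$. So some minimizer lies within $2h/3$ of both $z$ and $z'$.

After $n$ rounds of this subdivision, $z$ and $z'$ are joined by a chain of minimizers with $2^n$ links, each of length at most $(2/3)^nh$. Hence $|f(x,z')-f(x,z)|\le c(8/9)^nh^2\to0$. Thus $f(x,\cdot)$ is locally constant on $\mathcal M^\star(x)$, and it is constant by connectedness. ∎
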